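# Only Three Laws Link Loss and Singular Values in a One-Layer Transformer Trained with Small Steps from Small Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2026) observed that the trace-normalized singular values of language model weights settle just as the loss enters its slow phase, and analyzed this in a one-layer, single-head Transformer. We determine how far a data-independent theory of this kind can go in that model. For every width $d\ge2$ and finite horizon, we characterize the joint curves of loss decrease and singular values that gradient descent can approximate with high probability, using small steps and small Gaussian initialization. They are exactly the curves obeying three laws: query–key balance, an energy inequality, and a bound on the growth of the value norm. The training task is fixed before the weights are drawn. It may depend on the target, the accuracy and the initialization scale, and its length, number of classes and readout norm are unrestricted. In particular, the spectra can stand still during fast descent and move during slow descent. Separately, we show that under positive logit margins, stable steps and non-vanishing weights, the one-step loss decrease is never $O(\delta_t^p)$ with $p>2$, where $\delta_t$ is the one-step change of the normalized spectrum.

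## 1. Introduction

The loss of a language model typically falls quickly and then improves slowly. Zhang et al. (2026) found a spectral counterpart of this pattern in GPT-2 and LLaMA models. The singular values of each weight matrix, divided by their sum, nearly stop changing when the slow phase begins. They called this the Stability of Singular Distribution (SoSD). From an analysis of a one-layer Transformer, they interpreted it as a bottleneck that limits further loss decrease.

One would like to strengthen this into a theorem that reads the rate of learning from the spectra, or the reverse. A counterexample would exclude only one such theorem. To find the limit of the whole approach, we ask:

<p align="center"><em>Which joint histories of loss and singular values can gradient descent produce in this model?</em></p>

We answer this question on finite horizons, in the limit of small steps and small initialization, when the task is unrestricted. Our contributions are as follows.

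1. **An exact characterization.** For every $d\ge2$, a history is realizable if and only if it obeys three elementary laws (Theorem 4.2). The main work is sufficiency. All three matrices are trained jointly on one sequence, and the task cannot depend on the random initial weights.

2. **Independence of loss and singular distribution.** Any $C^1$ loss decrease with positive derivative can accompany any two $C^1$ paths of singular distributions with distinct positive entries, one for the query and key matrices and one for the value matrix (Corollary 5.1). After an arbitrarily short transient, the run also reproduces the cumulative variation of these paths, and all three Frobenius norms increase at every step.

3. **A limit on the slow-phase exponent.** The runs above need not have the positive margins that Zhang et al. assume in their slow phase. A short separate argument treats that regime. With stable steps and non-vanishing weights, the bound $\Delta\mathcal L=O(\delta_t^p)$ with $p>2$ fails on every trajectory (Proposition 4.5).

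## 2. Related Work

**Training Dynamics of Attention.** Chen and Luo (2025) analyze condensation and rank collapse from small initialization. Vasudeva et al. (2024) and Sheen et al. (2024) identify max-margin limits under assumptions on the data. Varre et al. (2026) prove that gradient flow polarizes a value–softmax model. These works start from a class of tasks and derive the dynamics. We solve the inverse problem.

**Data-Independent Laws.** The balance of two factors under gradient flow is classical (Arora et al., 2018; Du et al., 2018). The closest completeness result is due to Marcotte et al. (2025), who determine all local conservation laws of one attention layer. Tran et al. (2026) treat further architectures, including multi-head attention. A complete list of conserved functions of the weights does not determine the inequalities linking weights and loss. Nor does it say which curves a single task can produce. Theorem 4.2 settles both questions for the loss decrease and the spectra in our setting.

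**Prescribed Behavior of Algorithms.** The form of our theorem is modeled on two results for GMRES. Any nonincreasing convergence curve is possible (Greenbaum et al., 1996), and Ritz values can be prescribed essentially independently of that curve (Duintjer Tebbens and Meurant, 2012). For neural networks, Czarnecki et al. (2019) find arbitrary patterns in low-dimensional sections of the loss of a sufficiently large network. Abbe and Sandon (2020) and Welper (2020) design networks whose training emulates other algorithms. Here the architecture and width are fixed and the initialization is Gaussian.

## 3. Singular Distributions and Training Profiles

Let $\mathcal C=\{u\in\mathbb R^d:u_1\ge\dots\ge u_d\ge0\}$, and let $\Sigma(W)\in\mathcal C$ list the singular values of $W\in\mathbb R^{d\times d}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\hat u=u/\sum_i u_i$. Following Zhang et al., the *singular distribution* (SD) of $W$ is $\hat\Sigma(W)$, and its *variation* at step $t$ is
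$$\delta_t(W)=\big|\hat\Sigma(W(t+1))-\hat\Sigma(W(t))\big|.$$

We track the unnormalized spectra, which also record the norms.

**Definition 3.1 (Profile).** A *profile* is a continuous map $(\ell,q,k,v):[0,T]\to\mathbb R\times\mathcal C^3$ that vanishes at $0$. It is *regular* if, on $(0,T]$, each of $q,k,v$ is $C^1$, has distinct positive entries, and has a Euclidean norm with positive derivative.

Here $\ell$ prescribes the total loss decrease, and $q,k,v$ prescribe the query, key and value spectra.

## 4. Theoretical Analysis

### 4.1 Setup

We use the model of Zhang et al. (2026, Section 4.1).

**Task.** A task consists of tokens $x_1,\dots,x_n\in\mathbb R^d$, labels $y_i\in\{1,\dots,C\}$, and a fixed readout $W_C$ with columns $c_1,\dots,c_C\in\mathbb R^d$. The tokens are the rows of $X$.

**Model and Loss Function.** For $\theta=(W_Q,W_K,W_V)\in(\mathbb R^{d\times d})^3$, let
$$H=\operatorname{softmax}\!\Big(\frac{XW_QW_K^\top X^\top}{\sqrt d}\Big)X,\qquad Z=HW_VW_C,\qquad \mathcal L=-\frac1n\sum_i\log\operatorname{softmax}(Z)_{i,y_i}.$$
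Softmax acts on rows, and $h_i^\top$ denotes row $i$ of $H$. At $W_V=0$ the loss equals $\log C$.

**Optimization and Initialization.** We run $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)$ from independent $\mathcal N(0,\sigma^2)$ entries. We write $\Delta\mathcal L(t)=\mathcal L(\theta_t)-\mathcal L(\theta_{t+1})$.

### 4.2 The Realizable Profiles

**Definition 4.1 (Realizability).** A run *$\epsilon$-follows* a profile if, whenever $0\le\eta t\le T$, the four quantities
$$\log C-\mathcal L(\theta_t),\quad \Sigma(W_Q(t)),\quad\Sigma(W_K(t)),\quad\Sigma(W_V(t))$$
are within $\epsilon$ of $\ell,q,k,v$ at time $\eta t$. The profile is *realizable* if, for every $\epsilon>0$ and all sufficiently small $\sigma$, there is a task with the following property: for all sufficiently small $\eta$, the run $\epsilon$-follows the profile with probability at least $1-\epsilon$.

**Theorem 4.2 (Three Laws).** *Let $d\ge2$. A profile is realizable if and only if $q,v$ are absolutely continuous and the following hold.*

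- **(L1) Balance:** $q=k$.
- **(L2) Energy:** $\displaystyle \ell(s')-\ell(s)\ge\int_s^{s'}\big(2|\dot q|^2+|\dot v|^2\big)$ *for all* $0\le s\le s'\le T$.
- **(L3) Value growth:** $\langle v,\dot v\rangle\le\ell$ *almost everywhere.*

Uniform approximation alone would allow rapid small oscillations of the spectra, which $\delta_t$ would detect. The next theorem excludes them. It also gives a version with few classes and bounded data.

**Theorem 4.3 (Refinements).** *Let $d\ge2$ and let the profile be realizable.*

*(a) If the profile is regular, the event in Definition 4.1 can also include the following. For each weight matrix $W$, with target $u\in\{q,k,v\}$,*
$$\Big|\sum_{s\le\eta t<s'}\delta_t(W)-\int_s^{s'}|\dot{\hat u}|\Big|\le\epsilon\qquad(\epsilon\le s\le s'\le T),$$
*and $\|W(t+1)\|>\|W(t)\|$ whenever $\epsilon\le\eta t\le T$.*

*(b) Fix $\epsilon>0$, a sufficiently small $\sigma$, and any $\eta>0$. For all sufficiently small $\kappa>0$, there is a task with $C=2d$, $|x_i|\le2$ and $|c_y|\le1$ that achieves the same conclusions in rescaled units: time is $\kappa\eta t$ and the loss decrease is $\kappa^{-1}(\log C-\mathcal L)$.*

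The proofs are given in Appendix B. They have four ingredients.

1. Tokens placed at widely separated scales let one attention head approximate a large family of objectives (Lemma A.1).
2. An objective with a fractional power funnels almost every small initialization onto one deterministic curve, up to rotation (Lemma A.2).
3. This curve can be continued along any profile obeying the laws. Short bursts of speed absorb the slack in (L2), and one tiny entry of $W_V$ absorbs the slack in (L3) (Lemma A.4).
4. The continued curve is an exact gradient trajectory of an objective that the head can approximate (Lemma A.5).

**Remark 4.4.** Law (L3) does not follow from the others: take $q=k=0$, $v=s^2e_1$ and $\ell=\frac43s^3$. The dependence of the task on $\sigma$ cannot be removed. The set $W_Q=W_K=0$ is invariant, so a fixed task gives $q\equiv0$ in the limit $\sigma\to0$.

### 4.3 The Slow Phase under Margin Conditions

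Theorem 4.9 of Zhang et al. displays the slow-phase bound $\Delta\mathcal L(t)\le O(\delta_t^p)=O(\varepsilon^p)$ with $p>2$. Its proof estimates $\Delta\mathcal L$ by a power of the scale $\varepsilon\propto\eta/\|W\|$, which is only an upper bound for $\delta_t$. We do not contest that estimate. We show that $\varepsilon$ cannot be replaced by the actual variation.

**Proposition 4.5.**

*(a) Consider any task, any run, and any of the three matrices $W$. Suppose that for some $\gamma>0$ and all large $t$,*
$$Z_{i,y_i}>\max_{y\ne y_i}Z_{i,y}\ \text{ for all } i,\qquad \Delta\mathcal L(t)\ge\gamma\eta\|\nabla\mathcal L(\theta_t)\|^2,\qquad \|W(t)\|\ge\gamma .$$
*Then $\Delta\mathcal L(t)>0$ eventually, and $\delta_t(W)^p/\Delta\mathcal L(t)\to0$ for every $p>2$.*

*(b) For every $d\ge2$ there is a task on which the run from the deterministic point $W_Q=W_K=W_V=\sigma I$ has strictly increasing norms, condition numbers $1$, bounded Lipschitz gradients along the run, and positive attention and logit margins. At every step, $\Delta\mathcal L(t)>0$ and $\delta_t=0$ for all three matrices.*

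The proof is given in Appendix C. The descent condition in (a) is the usual consequence of $\beta$-smoothness with $\eta\beta<2$.

## 5. Interpreting SoSD through the Three Laws

### 5.1 Synchronization

**Corollary 5.1.** *Let $d\ge2$, and let $\ell\in C^1[0,1]$ satisfy $\ell(0)=0$ and $\dot\ell>0$. Let $\pi,\nu$ be $C^1$ paths on $[0,1]$ of probability vectors with strictly decreasing positive entries. With the quantifiers and probability of Definition 4.1, the loss decrease stays within $\epsilon$ of $\ell$, and the following hold for $\eta t\in[\epsilon,1]$.*

- *The singular distributions of $W_Q,W_K,W_V$ stay within $\epsilon$ of $\pi,\pi,\nu$.*
- *Their cumulative variations over every interval are within $\epsilon$ of the lengths of these paths.*
- *All three Frobenius norms strictly increase.*

*Proof.* Take $q=k=\alpha s\,\pi/|\pi|$ and $v=\alpha s\,\nu/|\nu|$. This profile is regular, with $2|\dot q|^2+|\dot v|^2=O(\alpha^2)$ and $\langle v,\dot v\rangle=\alpha^2s$. Since $\ell(s)\ge s\min\dot\ell$, the laws hold for small $\alpha>0$. Apply Theorems 4.2 and 4.3(a) with a smaller tolerance. ∎

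For example, let the loss fall quickly in the first half of training and slowly in the second. Keep $\pi,\nu$ constant in the first half and move them in the second. This reverses the reported synchronization.

**Takeaway.** In this model, synchronization does not follow from the architecture, small initialization and norm growth. Explaining it requires further hypotheses, for example on the data or the optimizer.

### 5.2 The Inequality That Survives

**Corollary 5.2.** *Let $d\ge2$. For a realizable profile, on any interval $[s,s']$ where $q,v\ne0$,*
$$\ell(s')-\ell(s)\ge\frac1d\int_s^{s'}\Big(2|q|_1^2\,|\dot{\hat q}|^2+|v|_1^2\,|\dot{\hat v}|^2\Big),$$
*where $|u|_1=\sum_iu_i$. The constant $1/d$ is optimal.*

*Proof.* We have $|u|_1\dot{\hat u}=(I-\hat u\mathbf 1^\top)\dot u$. The operator norm of $I-\hat u\mathbf1^\top$ is convex in $\hat u$ and equals $\sqrt d$ at the vertices of the simplex. So (L2) gives the inequality.

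For optimality, take $q=k=\min(s,1)e_1$ and $v=q+(s-1)_+(\mathbf1-e_1)$ on $[0,2]$, and define $\ell$ by equality in (L2). Then (L3) holds. On $[1,s']$, the ratio of the two sides tends to $1$ as $s'\downarrow1$. ∎

**Takeaway.** Slow descent and large norms force the singular distribution to move slowly. A stable singular distribution does not force slow descent.

## 6. Conclusion and Discussion

We characterized the finite-horizon loss and spectral curves of a one-layer Transformer in the limit of small steps and small initialization. Every task-independent relation among these limiting curves is a consequence of (L1)–(L3).

Our tasks are artificial, and we give no bound on their length. The unscaled construction uses many classes and large readout vectors. It prescribes the decrease from $\log C$ rather than the final loss. The results therefore do not dispute the measurements of Zhang et al. on natural language. It remains open to characterize the unscaled profiles for a fixed number of classes, and to find conditions on the data that force synchronization.

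## A. Proofs of Auxiliary Lemmas

We abbreviate $\theta=(Q,K,W)$ and $B=QK^\top$, and write $E_{ij}=e_ie_j^\top$. A *ridge map* is a finite sum
$$F(B)=\sum_k a_k\,\psi_k(Ba_k)^\top,\qquad a_k\in\mathbb R^d\setminus\{0\},\quad\psi_k\in C^\infty(\mathbb R^d,\mathbb R^d).$$
For $\Lambda>0$ and any smooth matrix-valued map $F$, define
$$f_F(\theta)=\langle W,F(B)\rangle-\tfrac\Lambda2W_{12}^2 .$$
Its gradient ascent flow is
$$\dot Q=GK,\qquad\dot K=G^\top Q,\qquad\dot W=F(B)-\Lambda W_{12}E_{12},\qquad G=\nabla_B\langle W,F(B)\rangle. \tag{1}$$

### A.1 Programming the Loss

**Lemma A.1.** *Let $F$ be a ridge map, and let $\mathcal K$ be a compact set of parameters on which every $Ba_k$ is nonzero.*

*(a) There are tasks for which $\log C-\mathcal L$ approximates $f_F$ arbitrarily well on $\mathcal K$, uniformly in value and gradient.*

*(b) For any given accuracy and all sufficiently small $\kappa$, the same holds for $\kappa^{-1}(\log C-\mathcal L)$ with $C=2d$, $|x_i|\le2$ and $|c_y|\le1$.*

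*Proof.* All approximations below are in value and gradient. We have
$$\log C-\mathcal L=\frac1n\sum_ih_i^\top Wc_{y_i}-\frac1n\sum_i\Phi(W^\top h_i),\qquad\Phi(u)=\log\Big(\frac1C\sum_ye^{u^\top c_y}\Big).\tag{2}$$

**Step 1: location of the tokens.** All tokens will lie in an open ball $\mathcal U$ of radius $\varrho\le1$ about $e_1$. Then $|h_i-e_1|\le\varrho$. The derivative of $h_i$ with respect to $B$, in direction $\Delta$, is $\mathrm{Cov}_i\Delta^\top x_i/\sqrt d$. Here $\mathrm{Cov}_i=O(\varrho^2)$ is the covariance of the tokens under attention row $i$. Hence we can fix $\varrho$ so that, for every sequence in $\mathcal U$,
$$\frac1n\sum_i\frac\Lambda2(h_i^\top We_2)^2\ \text{ approximates }\ \frac\Lambda2W_{12}^2\ \text{ on }\mathcal K.\tag{3}$$

**Step 2: background tokens.** Choose $0<b_-<b_+$ with $b_-<|Ba_k|<b_+$ on $\mathcal K$. Choose small $\lambda_k>0$ so that the annuli $\mathcal A_k=\{\lambda_kb_-\le|y|\le\lambda_kb_+\}$ are disjoint and $\sum_k\lambda_k|a_k|<\varrho$.

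The background consists of the tokens $e_1+\sum_k\lambda_k\omega_ka_k$, where each $\omega_k$ runs independently through the multiset $\{0,1,1\}$. Attention over this product factorizes. A query $x$ therefore receives the output
$$h_B(x)=e_1+\sum_k\lambda_ka_k\,\varphi\big(\lambda_kx^\top Ba_k/\sqrt d\big),\qquad\varphi(u)=\frac{2e^u}{1+2e^u}.$$
For finitely many $\tilde x_l\in\mathcal U$ and $m_l\in\mathbb R^d$ with $\sum_lm_l=0$, this gives
$$\sum_lh_B(\tilde x_l)^\top Wm_l=\sum_k\lambda_ka_k^\top W\,\Psi(\lambda_kBa_k),\qquad\Psi(y)=\sum_lm_l\,\varphi(\tilde x_l^\top y/\sqrt d).\tag{4}$$

**Step 3: density.** On any closed ball $\mathbb B$ about $0$, such maps $\Psi$ approximate in $C^1$ every smooth map vanishing at $0$. We adapt the classical ridge-function argument (see Pinkus, 1999).

First, no Taylor coefficient of $\varphi$ at $0$ vanishes. Since $\varphi'=\varphi(1-\varphi)$, induction gives $\varphi^{(j)}=\varphi\,(1+\varphi P_j(\varphi))$ with $P_j$ an integer polynomial. At $\varphi(0)=2/3$, the second factor becomes an odd integer after multiplication by a power of $3$, so it is nonzero.

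Now let a continuous functional on $C^1(\mathbb B)$ annihilate all differences of the functions $\varphi(x^\top\cdot/\sqrt d)$, $x\in\mathcal U$. Its value on $\varphi(x^\top\cdot/\sqrt d)$ is real analytic in $x\in\mathbb R^d$, because $\varphi$ is holomorphic in a strip. This value is constant on $\mathcal U$, hence everywhere. Differentiating at $x=0$ shows that the functional annihilates every monomial of positive degree. The claim follows, coordinate by coordinate, from Hahn–Banach and polynomial approximation.

Because the annuli are disjoint and avoid $0$, we can choose $\Psi$ close to $\lambda_k^{-1}\psi_k(\cdot/\lambda_k)$ on every $\mathcal A_k$. Then (4) approximates $\langle W,F(B)\rangle$.

**Step 4: the sequence.** Take $N$ copies of the background and one copy of each $\tilde x_l$, and let $n$ be the total length. Assign the vector $\bar c_i=0$ to background tokens and $\bar c_i=nm_l$ to $\tilde x_l$. As $N\to\infty$, the attention output at $\tilde x_l$ converges to $h_B(\tilde x_l)$. So for a large fixed $N$, the sum $\frac1n\sum_ih_i^\top W\bar c_i$ approximates $\langle W,F(B)\rangle$.

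**Step 5: the classes.** For (a), label token $i$ by a class with vector $\bar c_i$. Add $N'$ unused classes for each of the $2^J$ sign choices in $\sqrt{\Lambda/J}\,(\pm1\pm\dots\pm1)e_2$. As $N'\to\infty$ and then $J\to\infty$,
$$\Phi(u)\to J\log\cosh\big(\sqrt{\Lambda/J}\,u_2\big)\to\tfrac\Lambda2u_2^2$$
in $C^1$ on compact sets. Together with (2) and (3), this proves (a).

For (b), use the class vectors $\pm r_je_j$, with $r_2=\sqrt{d\Lambda\kappa}$ and $r_j=\kappa^{2/3}$ for $j\ne2$. Then, as $\kappa\to0$,
$$\kappa^{-1}\Phi(u)=\kappa^{-1}\log\Big(\frac1d\sum_j\cosh(r_ju_j)\Big)\to\tfrac\Lambda2u_2^2$$
in $C^1$ on compact sets. For small $\kappa$, each $\kappa\bar c_i$ lies in the convex hull of the class vectors. Repeat the whole sequence many times, which changes no $h_i$. Label the copies of token $i$ so that their mean class vector is within $\kappa^2$ of $\kappa\bar c_i$. Dividing (2) by $\kappa$ proves (b). ∎

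### A.2 Forgetting the Initialization

Let $\mathbb E$ average over $a$ uniform on the unit sphere. For $\sigma>0$, let $\zeta_\sigma$ be a smooth function on $\mathbb R$ with $\zeta_\sigma(x)=\frac32(x+\sigma)^{2/3}$ for $x\ge-\sigma/2$. Let $\zeta_0(x)=\frac32x^{2/3}$ for $x\ge0$. Define
$$F_\sigma(B)=d\,\mathbb E\big[(1+\zeta_\sigma(a^\top Ba))\,aa^\top\big].$$
The map $F_0$ is smooth where $B+B^\top\succ0$. Let $(r,w)$ be the local solution of
$$\dot r=\tfrac23w,\qquad\dot w=1+\tfrac32r^2,\qquad r(0)=w(0)=0 .\tag{5}$$
Then $w\sim s$ and $r\sim s^2/3$. Direct substitution shows that $Q=K=r^{3/2}I$, $W=wI$ solves (1) for $F_0$, and that
$$(w\dot w)'=\dot w^2+2\big((r^{3/2})'\big)^2.\tag{6}$$

**Lemma A.2.** *Let $\xi=(\xi_Q,\xi_K,\xi_V)$ have $\xi_Q+\xi_K$ invertible. There is $s_0>0$ such that, as $\sigma\to0$, the solution of (1) for $F_\sigma$ started at $\sigma\xi$ satisfies*
$$\big(QQ^\top,\ Q-K,\ W,\ f_{F_\sigma}(\theta)\big)\to\big(r^3I,\ 0,\ wI,\ d\,w\dot w\big)\quad\text{uniformly on }[0,s_0].$$

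*Proof.* Implicit constants depend on $\xi$ and $d$, but not on $\sigma$ or on $s_0\le1$. Put $U=(Q+K)/2$ and $D=(Q-K)/2$. The matrix
$$G=d\,\mathbb E\big[(a^\top Wa)\,\zeta_\sigma'(a^\top Ba)\,aa^\top\big]$$
is symmetric, so $\dot U=GU$ and $\dot D=-GD$. In particular, $U$ stays invertible. Also $a^\top Ba=|U^\top a|^2-|D^\top a|^2$. Define
$$p=\|U\|^2/d,\qquad z(a)=|U^\top a|^2/p,\qquad\rho=(p+\sigma)^{1/3}.$$
Note that $\mathbb Ez=1$.

**Step 1: upper bounds.** We work up to the first time at which $\|D\|=2\sigma\|\xi\|$ or $\rho=\rho_0$, where $\rho_0$ is a small constant. If $u$ is a top left singular vector of $U$, then
$$a^\top Ba+\sigma=(pz+\sigma)(1+O(\sigma)),\qquad\rho^3\langle a,u\rangle^2\le pz+\sigma\le d\rho^3 .$$
So the explicit formula for $\zeta_\sigma$ applies. Since $\mathbb E|\langle a,u\rangle|^{-2/3}<\infty$, we have $\mathbb E(pz+\sigma)^{-1/3}\lesssim1/\rho$.

We also have $\|F_\sigma(B)-I\|\lesssim\rho^2$. The term $-\Lambda W_{12}E_{12}$ in (1) only decreases the distance from $W$ to any diagonal matrix. Therefore
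$$\|W-sI\|\lesssim\sigma+\int_0^s\rho^2.\tag{7}$$
For small $\rho_0$, it follows that $\|G\|\lesssim(s+\sigma)/\rho$, and that $a^\top Wa\ge s/4$ after a time $O(\sigma)$.

Up to that time $\int\|G\|=O(\sigma^{5/3})$, and afterwards $G\succeq0$. Thus $\|D\|\le(1+o(1))\sigma\|\xi\|$. Moreover $|\dot p|\le2\|G\|p$ gives $|\dot\rho|\lesssim s+\sigma$, so
$$\rho\lesssim\sigma^{1/3}+s^2.\tag{8}$$
For small $s_0$ and $\sigma$, neither stopping condition is reached on $[0,s_0]$.

**Step 2: escape.** After the initial time $O(\sigma)$, we have $p\gtrsim\sigma^2$ and
$$\dot p=2p\,\mathbb E\big[(a^\top Wa)\,\zeta_\sigma'\,z\big]\gtrsim sp/\rho .$$
If $p$ stayed below $\sigma$ until time $\frac12\sigma^{1/7}$, then $\log p$ would gain at least a constant times $\sigma^{-1/21}$. This is impossible for small $\sigma$, since only $O(\log(1/\sigma))$ is available. From that time on, $p\ge\sigma$ and hence $\dot\rho\gtrsim s$. Therefore
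$$\rho\asymp s^2\quad\text{for }\sigma^{1/7}\le s\le s_0.\tag{9}$$

**Step 3: conditioning.** Let $\lambda_i$ be the eigenvalues of $UU^\top/p$, and set
$$R=\log p-\frac1d\log\det(UU^\top)=\frac1d\sum_i(\lambda_i-1-\log\lambda_i)\ge0 .$$
Then
$$\dot R=2\,\mathbb E\big[(a^\top Wa)\,\zeta_\sigma'\,(z-1)\big].\tag{10}$$
By (7) and (8), $(a^\top Wa)\zeta'_\sigma=(pz+\sigma)^{-1/3}\big(s+O(\sigma^{2/3}+s^5)\big)$. The main term contributes at most $0$ to (10), because it decreases in $z$ and $\mathbb Ez=1$. Hence
$$\dot R\lesssim(\sigma^{2/3}+s^5)/\rho\lesssim1,$$
using $\rho\ge\sigma^{1/3}$ for $s\le\sigma^{1/7}$ and (9) afterwards. Since $R(0)$ does not depend on $\sigma$, the $\lambda_i$ remain in a fixed compact subset of $(0,\infty)$.

**Step 4: the limit.** The derivatives of $U$ and $W$ are bounded uniformly in $\sigma$. By Arzelà–Ascoli, it suffices to identify every subsequential uniform limit. Such a limit starts at $0$ and has $D=0$, $\rho^3=p$ and $\rho\asymp s^2$. By Step 3, it solves (1) for $F_0$ on $(0,s_0]$, with $R^*=\sup R<\infty$.

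The bounds on the $\lambda_i$ and equivalence of norms give $R\asymp\mathbb E(z-1)^2\asymp\sup_a(z-1)^2$. Thus $F_0(B)=(1+\frac32\rho^2)I+O(s^4\sqrt{R^*})$. With $\omega(s)=\int_0^s(1+\frac32\rho^2)$, the argument for (7) yields $\|W-\omega I\|\lesssim s^5\sqrt{R^*}$. Also
$$-\mathbb E[z^{-1/3}(z-1)]=\mathbb E[(1-z^{-1/3})(z-1)]\gtrsim R .$$
Substituting in (10), we obtain, for some $\gamma>0$,
$$\dot R\le-\gamma R/s+O(s^3R^*).$$
Multiply by $s^\gamma$ and integrate from $0$. This gives $R^*\lesssim s_0^4R^*$, so $R^*=0$ when $s_0$ is small.

Consequently $UU^\top=\rho^3I$ and $W=\omega I$, and $(\rho,\omega)$ solves (5). Uniqueness for (5) identifies the limit. Convergence of the objective follows from the formula for $\zeta_\sigma$. ∎

### A.3 Guide Curves

For $B\succ0$ and symmetric $\dot B$, let $G$ be the symmetric solution of $GB+BG=\dot B$, and set
$$|\dot B|_B^2=\langle G,\dot B\rangle=2\operatorname{tr}(GBG).$$
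This is a smooth Riemannian metric, a constant multiple of the Bures–Wasserstein metric (Bhatia et al., 2019). Along $B=\operatorname{diag}(q)^2$ it equals $2|\dot q|^2$.

**Definition A.3 (Guide).** A *guide* consists of $\Lambda>0$ and a curve $(B,W)$ on $[0,T]$, smooth on $(0,T]$, with the following properties.

1. $(B,W)=(r^3I,wI)$ on some interval $[0,s_1]$ with $0<s_1<T$.
2. On $(0,T]$, $B$ is symmetric positive definite, $W$ is invertible, and $s\mapsto B(s)e_1$ is injective with nonzero derivative.
3. The function $\mathcal E=\langle W,\dot W\rangle+\frac\Lambda2W_{12}^2$ satisfies $\dot{\mathcal E}=|\dot B|_B^2+\|\dot W\|^2$.

**Lemma A.4.** *Suppose a profile satisfies the conditions of Theorem 4.2. Then there is a sequence of guides with $(\mathcal E,\Sigma(B^{1/2}),\Sigma(W))\to(\ell,q,v)$ uniformly.*

*If the profile is regular, the following also hold for each $s_*>0$. The lengths of $\hat\Sigma(B^{1/2})$ and $\hat\Sigma(W)$ over subintervals of $[s_*,T]$ converge uniformly to those of $\hat q$ and $\hat v$. Eventually, $\operatorname{tr}B$ and $\|W\|^2$ have positive derivatives on $[s_*,T]$.*

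*Proof.* Fix $\epsilon>0$. Each parameter below is chosen after all the preceding ones.

**Step 1: smoothing.** Extend the profile by zero to negative times. Convolve it with a smooth probability density supported in $[h,2h]$ and bounded by $2/h$. The results $\ell_h,q_h,v_h$ are smooth on $[0,T+h]$ and vanish on $[0,h]$. By (L2) and Jensen's inequality,
$$e:=\dot\ell_h-2|\dot q_h|^2-|\dot v_h|^2\ge0 .$$
For $u\in J=[s-2h,s-h]$ we have $|v_h(s)-v(u)|\le\int_J|\dot v|$. Hence (L3) gives, for small $h$,
$$\langle v_h,\dot v_h\rangle(s)\le\ell_h(s)+\frac2h\Big(\int_J|\dot v|\Big)^2\le\ell_h(s)+2\int_J|\dot v|^2\le\ell_h(s)+\epsilon.\tag{11}$$

**Step 2: attaching the initial segment.** Take a small $s_1<h/3$. Let $\vartheta$ be smooth with $0\le\dot\vartheta\le1$, equal to $s$ on $[0,2s_1]$ and constant after $3s_1$. Let $\chi_1$ be smooth and zero on $[0,2s_1]$, with positive derivative afterwards. Define
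$$\tilde q=q_h+r(\vartheta)^{3/2}\mathbf1,\qquad\tilde v=v_h+w(\vartheta)\mathbf1,\qquad\Gamma=\operatorname{diag}(\tilde q)^2+\alpha\chi_1(E_{12}+E_{21}).$$
For small $\alpha>0$, $\Gamma\succ0$ on $(0,T+h]$. The curve $\Gamma e_1$ is injective with nonzero derivative. Indeed, until $2s_1$ its first coordinate has positive derivative and its second is zero, and afterwards its second has positive derivative. Thus $m_0=|\dot\Gamma|_\Gamma$ is positive for $s>0$.

Let $\chi$ be smooth and nondecreasing, zero on $[0,s_1]$, positive afterwards, and equal to $1$ from $2s_1$ on. Put
$$m=\big(m_0^2+e+3\epsilon(\chi^2)'\big)^{1/2}\ge m_0 .$$
For any speed function $j$, define
$$g_j(s)=\int_0^s\big(j^2+|\dot{\tilde v}|^2\big)-\langle\tilde v,\dot{\tilde v}\rangle(s).$$
By (6), $g_m=3\epsilon\chi^2$ on $[0,2s_1]$. Taking $s_1$ and then $\alpha$ small gives, uniformly on $[0,T]$,
$$\int_0^s\big(m^2+|\dot{\tilde v}|^2\big)=\ell_h+3\epsilon\chi^2+o(1),\qquad\langle\tilde v,\dot{\tilde v}\rangle=\langle v_h,\dot v_h\rangle+o(1).\tag{12}$$
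With (11), we may therefore assume $g_m\ge\epsilon$ on $[2s_1,T]$.

**Step 3: bursts.** We want a speed with mean $m_0$ and mean square $m^2$, and obtain it by the chattering construction of control theory (Young, 1969). Fix $s_2>s_1$ close to $s_1$, and divide $[s_2,T]$ into short cells. On a cell with left endpoint $u$, use speed $m(u)^2/m_0(u)$ on a fraction $m_0(u)^2/m(u)^2$ of the cell, and speed $0$ elsewhere. The mean is $m_0(u)$ and the mean square is $m(u)^2$.

Approximate this step function in $L^2$ to obtain a smooth positive $j$ on $(0,T]$ that equals $m$ on $(0,s_2]$. As the cells shrink and the approximation improves,
$$\sup_s\Big|\int_0^s(j^2-m^2)\Big|\to0,\qquad\sup_s\Big|\int_0^s(j-m_0)\Big|\le\int_{s_1}^{s_2}m+o(1).\tag{13}$$
Since $g_m$ has a positive minimum on $[s_2,T]$, we can ensure $g_j>0$ there. On $[0,s_2]$ we have $g_j=3\epsilon\chi^2$. Hence $\sqrt{g_j}$ is smooth on $[0,T]$.

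**Step 4: the exact identity.** Put $\mu=\sqrt{2g_j/\Lambda}$ and $W=\operatorname{diag}(\tilde v)+\mu E_{12}$. For $s>0$, this matrix is triangular with positive diagonal, so it is invertible. We compute
$$\mathcal E=\int_0^s\big(j^2+|\dot{\tilde v}|^2\big)+\mu\dot\mu,\qquad\dot{\mathcal E}-\|\dot W\|^2=j^2+\mu\ddot\mu.\tag{14}$$
The function $\mu$ vanishes on $[0,s_1]$ and tends to $0$ in $C^2$ as $\Lambda\to\infty$. So $j^2+\mu\ddot\mu>0$ on $(0,T]$ for large $\Lambda$. Define $\phi$ and $B$ by
$$\int_0^{\phi(s)}m_0=\int_0^s\big(j^2+\mu\ddot\mu\big)^{1/2},\qquad B=\Gamma\circ\phi .$$
By (13), $\phi$ can be made uniformly as close to the identity as we wish. In particular, it is well defined with values in $[0,T+h]$. It has positive derivative and equals the identity on $[0,s_1]$. Since $|\dot B|_B^2=j^2+\mu\ddot\mu$, we have a guide.

Now let $\epsilon\to0$, with all later errors also tending to zero. Equations (12)–(14) give $\mathcal E\to\ell$, and the spectra converge by construction.

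Finally, suppose the profile is regular. Then $\Gamma\to\operatorname{diag}(q)^2$ and $W\to\operatorname{diag}(v)$ in $C^1[s_*/2,T]$. On $[T,T+h]$, the value and derivative of $\Gamma$ approach those of $\operatorname{diag}(q)^2$ at $T$. Distinct positive singular values depend smoothly on the matrix, so the remaining claims hold for $(\Gamma,W)$. They pass to $(B,W)$, because reparametrizing by $\phi$ preserves lengths and signs of derivatives, and $\phi$ tends uniformly to the identity. ∎

**Lemma A.5.** *For every guide there is a ridge map $F_*$, vanishing near $B=0$, with the following property. For $F=F_0+F_*$, system (1) has a solution $\theta_*=(Q,Q,W)$ on $(0,T]$ with $QQ^\top=B$ and $f_F(\theta_*)=\mathcal E$. On $(0,s_1]$, $Q=r^{3/2}I$.*

*Proof.* Let $G(s)$ be the symmetric solution of $GB+BG=\dot B$. It suffices to arrange that, along the guide,
$$F(B)=\dot W+\Lambda W_{12}E_{12},\qquad\nabla_B\langle W,F(B)\rangle=G.\tag{15}$$
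Indeed, continue $Q=r^{3/2}I$ by solving $\dot Q=GQ$. Then $QQ^\top$ and $B$ solve the same linear equation, so they agree. Equation (15) now gives both (1) and $f_F(\theta_*)=\mathcal E$.

Subtract the contributions of $F_0$ from the two right sides of (15), and call the remainders $\bar F(s)$ and $\bar G(s)$. Both vanish on $(0,s_1]$. Property 3 of a guide and the chain rule for $F_0$ imply
$$\langle W,\dot{\bar F}\rangle=\langle\bar G,\dot B\rangle.\tag{16}$$

**Step 1: directions.** For $a=e_1$, the curve $B(s)a$ embeds $[s_1/3,T]$, and the images of $[0,s_1/3]$ and $[s_1,T]$ are disjoint. Both properties persist for $a$ near $e_1$. Choose such vectors $a_0,\dots,a_d$, any $d$ of which are linearly independent.

**Step 2: splitting the remainders.** The matrix $M=\begin{pmatrix}\dot B\\-W^\top\end{pmatrix}\in\mathbb R^{2d\times d}$ is injective. We claim that the map
$$\bigoplus_{k=0}^d(Ma_k)^\perp\to M^\perp,\qquad(y_k)\mapsto\sum_ky_ka_k^\top$$
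is onto. If $N$ is orthogonal to its image, then $Na_k=t_kMa_k$ for some scalars $t_k$. The $a_k$ satisfy a linear relation $\sum_kb_ka_k=0$ that is unique up to scale and has all $b_k\ne0$. Applying $N$ and using injectivity of $M$ gives $\sum_kb_kt_ka_k=0$. So all $t_k$ are equal and $N$ is a multiple of $M$. This proves the claim.

The map is smooth in $s$ and has constant rank, so its minimum-norm right inverse is smooth. By (16), $\begin{pmatrix}\bar G\\ \dot{\bar F}^\top\end{pmatrix}$ lies in $M^\perp$. Write its minimum-norm preimage as $y_k=(\gamma_k,\dot u_k)$, with $u_k(0)=0$. Then $\gamma_k$ and $u_k$ vanish on $(0,s_1]$, and
$$\sum_k\gamma_ka_k^\top=\bar G,\qquad\sum_ka_ku_k^\top=\bar F,\qquad\langle\gamma_k,\dot Ba_k\rangle=\langle\dot u_k,W^\top a_k\rangle.\tag{17}$$

**Step 3: extension.** Put $\beta_k=Ba_k$, and extend all curves smoothly a little beyond $T$. In a tubular neighborhood of the arc of $\beta_k$ with $s>s_1/3$, define
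$$\psi_k(\beta_k(s)+\nu)=u_k(s)+\langle\gamma_k(s),\nu\rangle\,\frac{W(s)^\top a_k}{|W(s)^\top a_k|^2},\qquad\nu\perp\dot\beta_k(s).$$
Multiply by a cutoff that is supported in this neighborhood, equals $1$ near $\beta_k([s_1,T])$, and vanishes near $\beta_k([0,s_1/3])$. Extend by zero.

For all $s\in(0,T]$ we then have
$$\psi_k(\beta_k)=u_k,\qquad D\psi_k(\beta_k)^\top W^\top a_k=\gamma_k .$$
The second identity holds in normal directions by construction, and in the tangent direction by the last equation of (17). By the first two equations of (17), $F_*(B)=\sum_ka_k\psi_k(Ba_k)^\top$ gives (15). ∎

## B. Proof of Theorems 4.2 and 4.3

**Part 1: necessity.** Fix $\epsilon<1/2$. Take $\sigma$ so small that $\|\theta_0\|\le\epsilon$ with probability greater than $1/2$, and take a task from Definition 4.1. Along a sequence $\eta_j\to0$, the event that infinitely many runs from $\theta_0$ $\epsilon$-follow the profile has probability at least $1-\epsilon$. So it contains a point with $\|\theta_0\|\le\epsilon$.

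Gradient flow from this point exists on $[0,T]$, since $\int\|\dot\theta\|^2\le\mathcal L(\theta_0)$. Gradient descent converges to it, so the flow also stays within $\epsilon$ of the profile. We pass three facts about these flows to the limit $\epsilon\to0$.

- The loss depends on $Q,K$ only through $QK^\top$, so $Q^\top Q-K^\top K$ is conserved. By Weyl's inequality, corresponding squared singular values of $Q$ and $K$ differ by at most $\epsilon^2$. This gives (L1).
- We have $-\dot{\mathcal L}=\|\dot\theta\|^2$, and $|\Sigma(A)-\Sigma(A')|\le\|A-A'\|$ (Mirsky, 1960). So the three spectral curves are bounded in $H^1$, and the loss decrease on any interval dominates the integral of the sum of their squared speeds. Weak compactness and lower semicontinuity give absolute continuity and (L2).
- The loss is convex in $W$ and equals $\log C$ at $W=0$. Hence $\log C\ge\mathcal L-\langle\nabla_W\mathcal L,W\rangle=\mathcal L+\frac12\frac{d}{ds}\|W\|^2$. Integrating and taking the limit gives $\frac12|v(s')|^2-\frac12|v(s)|^2\le\int_s^{s'}\ell$, which is (L3).

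**Part 2: sufficiency.** Fix $\epsilon\in(0,T)$. By Lemma A.4, choose a guide within $\epsilon/2$ of the profile. If the profile is regular, also require the length and monotonicity conclusions on $[\epsilon,T]$, with error at most $\epsilon/2$.

Take $F_*$ and $\theta_*$ from Lemma A.5, and write $f_\sigma=f_{F_\sigma+F_*}$. For orthogonal $O$, let $\theta_*^O=(QO,QO,W)$. Each $\theta_*^O$ is a trajectory of $f_0$ with the same spectra and objective values.

*Convergence to the guide.* Write $\theta_0=\sigma\xi$ with $\xi$ standard Gaussian. Lemma A.2 applies almost surely. Shrink its $s_0$ so that $s_0\le\min(s_1,\epsilon)$ and $F_*$ vanishes near $B([0,s_0])$. Its conclusion then holds for the flow of $f_\sigma$ as well. By polar decomposition, $\theta(s_0)$ is within $o(1)$ of $\theta_*^O(s_0)$ for some $O$ depending on $\sigma$ and $\xi$.

Near the compact set $\{\theta_*^O(s):s_0\le s\le T,\ O\text{ orthogonal}\}$, we have $f_\sigma\to f_0$ in $C^2$. By Grönwall's inequality, almost surely the following errors tend to zero as $\sigma\to0$:

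1. the errors in the spectra and objective value relative to the guide, uniformly on $[0,T]$;
2. the errors in position and velocity relative to some $\theta_*^O$, uniformly on $[\epsilon,T]$.

Fix a small tolerance $\epsilon'$, depending only on the guide and $\epsilon$. For every sufficiently small $\sigma$, there is a compact set $\Omega$ of initial points, of probability greater than $1-\epsilon$, on which these errors are below $\epsilon'$. Fix such a $\sigma$.

*Passing to a ridge map.* The map $F_\sigma$ is an average of the ridge terms $a\psi_a(Ba)^\top$, where $\psi_a(y)=d(1+\zeta_\sigma(a^\top y))a$. Finite Riemann sums converge to it in $C^1$ on compact sets. By Grönwall's inequality, we can replace $F_\sigma+F_*$ by a ridge map $F$ while keeping the errors below $2\epsilon'$ on $\Omega$.

*Avoiding the exceptional sets.* For each direction $a_k$ of $F$, the set $\{QK^\top a_k=0\}$ is the union of
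$$\{K^\top a_k=0\}\quad\text{and}\quad\{K^\top a_k\ne0,\ QK^\top a_k=0\}.$$
Both are submanifolds of codimension $d$. The points whose trajectories meet one of them lie in a smooth image of a manifold of dimension $3d^2-d+1<3d^2$, and so form a null set.

Shrink $\Omega$ to a compact set that avoids these null sets and still has probability greater than $1-\epsilon$. Its trajectories over $[0,T]$ have a compact neighborhood $\mathcal K$ on which every $Ba_k$ is nonzero.

*The task and the discrete run.* Apply Lemma A.1(a) on $\mathcal K$ with accuracy $\epsilon''$. The resulting task does not depend on the sampled $\theta_0$. While the iterates remain in $\mathcal K$,
$$\theta_{t+1}=\theta_t+\eta\big(\nabla f_F(\theta_t)+O(\epsilon'')\big).$$
By the discrete Grönwall inequality, they stay within $O(\eta+\epsilon'')$ of the flow of $f_F$, and hence inside $\mathcal K$. The constant depends only on $f_F$, $\mathcal K$ and $T$.

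For small $\epsilon''$ and $\eta$, both kinds of error are thus below $3\epsilon'$, with objective value $\log C-\mathcal L(\theta_t)$ and velocity $(\theta_{t+1}-\theta_t)/\eta$. Taking $3\epsilon'\le\epsilon/2$ proves Theorem 4.2.

**Part 3: the refinements.** For a regular profile, we may take the guide to have distinct positive singular values on $[\epsilon,T]$. Then $\hat\Sigma$ is smooth near each weight matrix of $\theta_*^O$. By Taylor's formula, $\delta_t/\eta$ is within $O(\epsilon'+\eta)$ of the speed of the corresponding singular distribution along the guide. Likewise, the increment of each squared norm, divided by $\eta$, is within $O(\epsilon'+\eta)$ of its derivative along the guide, which has a positive minimum. These constants depend only on the guide and $\epsilon$. Summing the first estimate and using the second proves Theorem 4.3(a).

For Theorem 4.3(b), use Lemma A.1(b) in the last step of Part 2. Gradient descent is then the same perturbed Euler scheme with step $\kappa\eta$, which tends to zero with $\kappa$. ∎

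## C. Proof of Proposition 4.5

**Part (a).** Let $P=\operatorname{softmax}(Z)$. Positive logit margins give
$$\langle\nabla_{W_V}\mathcal L,W_V\rangle=\frac1n\sum_{i,y}P_{i,y}(Z_{i,y}-Z_{i,y_i})<0 .$$
So the gradient is nonzero, and $\Delta\mathcal L(t)>0$ for large $t$. Since $\mathcal L\ge0$, also $\Delta\mathcal L(t)\to0$.

Lemma A.4 of Zhang et al. states that
$$\delta_t(W)\le\frac{(1+\sqrt d)\,\|W(t+1)-W(t)\|}{\min\{\|W(t)\|_*,\|W(t+1)\|_*\}},$$
where $\|\cdot\|_*$ is the nuclear norm. With the hypotheses, this gives $\delta_t(W)^2=O(\Delta\mathcal L(t))$. Therefore
$$\delta_t(W)^p/\Delta\mathcal L(t)=O\big(\Delta\mathcal L(t)^{p/2-1}\big)\to0 .$$

**Part (b).** Take the $2d$ vectors $\pm e_i$ as both tokens and class vectors, and label each token by itself. The loss is invariant under simultaneous conjugation of the weights by signed permutations. Hence its gradient at scalar matrices is scalar, and the iterates have the form $W_Q=W_K=aI$ and $W_V=bI$. On these points,
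$$\mathcal L=\log(2\cosh u+2d-2)-u,\qquad u=b\,\frac{\sinh\beta}{\cosh\beta+d-1},\qquad\beta=\frac{a^2}{\sqrt d}.$$
The loss has negative derivative in $u$, and $u$ has positive partial derivatives for $a,b>0$. Thus $a$ and $b$ strictly increase, and the loss strictly decreases, at every step.

The attention gap is $\beta>0$ and the logit gap is $u>0$. The first two derivatives of the restricted loss are bounded on $a,b\ge\sigma$, because each polynomial factor in $a$ or $b$ is multiplied by an exponentially decaying one. All three matrices have condition number $1$ and singular distribution $\mathbf1/d$, so $\delta_t=0$. ∎
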